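# Asymptotically Optimal POD from Far Fewer Snapshots than Modes for Diffusion Problems with Matérn Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the number of high-fidelity snapshots behind a proper orthogonal decomposition (POD) need not be comparable to the reduced dimension $r$. We consider the diffusion equation with coefficient $e^\theta A$ on a bounded Lipschitz domain in dimension $d\ge2$. The input $\theta$ is a Gaussian Matérn field of any smoothness $\nu>0$, or a bounded counterpart with the same covariance. Errors are mean squared projection errors of the solution gradient. Any method that stays in the span of its snapshots, including multifidelity POD with a fixed finite-dimensional low-fidelity model, needs $r^{1-o(1)}$ high-fidelity snapshots to come within a constant factor of the optimal error. We instead cut the snapshots into patches. For any bounded, uniformly elliptic $A$ and any $\gamma>0$, we prove that $r^\gamma$ snapshots give $1+o(1)$ times the optimal error with probability tending to one. In the Gaussian case these snapshots are importance sampled. For smooth data, $d(d+1)/2$ independent snapshots suffice, hence three in the plane, once they are weighted using a fixed low-fidelity model. The limiting ratio of expected to optimal error is then at most $1+C\delta^{d/(2\nu+d)}$, where $\delta$ bounds the low-fidelity error in the pointwise second moment of the gradient. Both results are asymptotic in $r$ and assume exact high-fidelity solutions.

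## 1 Introduction

We study how many high-fidelity solves are needed to build a POD space of given dimension $r$. The method of snapshots yields at most one mode per solve. This is a severe restriction when the input is a random field, because the POD eigenvalues then decay slowly and many modes are required.

Aretz and Willcox [1] address this restriction with multifidelity POD (MFPOD), which combines high- and low-fidelity snapshots through control variates. For a glacier model with a lognormal Matérn friction field, they obtain twenty useful modes from two high-fidelity and 216 low-fidelity snapshots. Their convergence theory, however, fixes $r$ and lets the number of high-fidelity snapshots grow. Their experiments raise the opposite question: can a nearly optimal space of arbitrarily large dimension be built from a handful of high-fidelity solves?

Existing guarantees for snapshot methods do not reach this regime. Empirical POD is quasi-optimal once the sample size exceeds a multiple of $r$, under sub-Gaussian and eigenvalue assumptions [19]. Greedy methods preserve the decay rates of Kolmogorov widths, at one solve per mode [6, 11].

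Spatial locality offers a way around this count, and it has a long history.

- Local solutions of elliptic equations are compressible [2, 4], and local spaces can be found through random local solves [9].
- A multiscale space can be built from $d$ designed global solves [18], and a linear elliptic solution operator can be recovered from polylogarithmically many designed loads [20].
- Banding [5] and local stationarity [16] reduce the sample size in covariance estimation when such structure is assumed.
- Recent POD variants split the state space into blocks, for scarce data [15], operator learning [13], and data compression [17].

To our knowledge, none of these works bounds the expected error relative to the optimal POD space, for a nonlinear coefficient-to-solution map, with far fewer snapshots than modes.

Our contribution is two such bounds for diffusion problems with Matérn inputs. Theorem 1 allows an arbitrary bounded, uniformly elliptic medium. It reaches the optimal error, with asymptotic constant one, from $r^\gam{}$ snapshots for any fixed $\gamma>0$. Theorem 2 assumes smooth data and adds one fixed low-fidelity model. It needs $d(d+1)/2$ high-fidelity snapshots, and the asymptotic loss depends only on the accuracy of that model. Neither algorithm accesses the differential operator or the load.

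Section 2 sets up the problem, Section 3 gives the algorithms, and Section 4 states the results. Section 5 concludes. All proofs are in Appendix A.

## 2 Localized Proper Orthogonal Decomposition

### 2.1 Model problem and POD cost function

Let $D\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain and let $0\ne f\in L^2(D)$. Let $A$ be a measurable symmetric matrix field with $\Lambda^{-1}I\preceq A\preceq\Lambda I$. For $\theta\in L^\infty(D)$, let $p(\theta)\in H_0^1(D)$ solve
$$-\nabla\cdot(e^\theta A\nabla p)=f.$$
The high-fidelity state is $u(\theta):=\nabla p(\theta)\in\mathcal H:=L^2(D;\mathbb R^d)$. States are extended by zero outside $D$, and $\|\cdot\|_Q$ denotes the $L^2$ norm on a set $Q$.

We describe the input by a wavelet expansion, in the spirit of [3]. Let $\{\phi_\lambda\}$ be the Meyer basis of $L^2(\mathbb R^d)$. Each index $\lambda$ has a level $j\ge0$ and a center $x_\lambda\in2^{-j}\mathbb Z^d$, with scaling functions counted in level zero. For fixed $\nu,s_0,\kappa_0>0$, set
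$$\theta=\sum_\lambda\xi_\lambda\psi_\lambda,\qquad \psi_\lambda=s_0(\kappa_0^2-\nabla^2)^{-(2\nu+d)/4}\phi_\lambda .$$
The $\xi_\lambda$ are i.i.d., with joint law $\mu$. We treat two cases.

- If they are standard **Gaussian**, $\theta$ is the Matérn field of smoothness $\nu$.
- If they are **uniform** on $[-\sqrt3,\sqrt3]$, $\theta$ is bounded and has the same covariance.

Rescaling the smooth, compactly supported Fourier transforms gives, for each multi-index $\alpha$,
$$|\partial^\alpha\psi_\lambda(x)|\le C_\alpha2^{j(|\alpha|-\nu)}(1+2^j|x-x_\lambda|)^{-d-2}.\tag{1}$$

The POD cost function is $\mathcal J(V):=\mathbb E_\mu\|u-\Pi_Vu\|^2$. For a positive trace-class operator, let $\tau_r(\cdot)$ be the sum of its eigenvalues beyond the $r$ largest. With $\mathcal C:=\mathbb E_\mu[u\otimes u]$, the optimal error is
$$\tau_r:=\tau_r(\mathcal C)=\min_{\dim V\le r}\mathcal J(V).$$

### 2.2 Localized cost function

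Write $\langle t\rangle$ for the power of two in $[t,2t)$. Given $\sigma\in(0,1/4]$, set
$$h:=r^{-1/d},\qquad H:=\langle h^{1-\sigma}\rangle.$$
Take a cubic grid of width $H$, shifted by a uniformly distributed vector in $[0,H)^d$. Its $N\le Cr^{1-\sigma}$ cubes that meet $D$ are the *patches*.

A space is *localized* if it is a sum of spaces $V_Q$ supported on single patches. For such spaces, $\mathcal J$ depends only on the blocks $\mathcal C_Q:=\mathbb E_\mu[u|_Q\otimes u|_Q]$. The best localized space of dimension at most $r$ has error
$$\tau_r^{\rm loc}:=\tau_r\Big(\bigoplus_Q\mathcal C_Q\Big)\ge\tau_r.$$

**Remark 1.** Localized modes need not be gradients. Projecting them orthogonally onto $\nabla H_0^1(D)$ increases neither the dimension nor the error. This projection involves only the Laplacian, so our bounds also give conforming spaces for $p$.

### 2.3 Multifidelity weights

For smooth data, the small scales of $u$ near a point $x$ behave like a stationary random matrix field applied to the vector $u(x)$. Averaging over neighboring patches removes the randomness of this field, but not that of $u(x)$. The blocks $\mathcal C_Q$ therefore depend on
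$$M(x):=\mathbb E_\mu[u(x)u(x)^\top].$$

We obtain an approximation $M_1$ of $M$ from a low-fidelity model $u_1$, for example as a sample average of $u_1(x)u_1(x)^\top$. For the exact low-fidelity mean, the Cauchy–Schwarz inequality gives
$$\|M_1-M\|_{L^1(D)}\le\|u-u_1\|_{L^2(\mu;\mathcal H)}\big(\|u\|_{L^2(\mu;\mathcal H)}+\|u_1\|_{L^2(\mu;\mathcal H)}\big).$$
We then weight the high-fidelity snapshots so that they reproduce $M_1$. This is a spatially varying calibration estimator [12]. The count $d(d+1)/2$ is the dimension of the symmetric $d\times d$ matrices.

## 3 Algorithms

### 3.1 Localized POD

The first algorithm samples from a law $\pi_\eta$, $0<\eta\le1/2$, with weight $w:=d\mu/d\pi_\eta$. In the uniform case, $\pi_\eta=\mu$ and $w=1$.

In the Gaussian case, put $\omega_\lambda:=(1+j)(1+|x_\lambda|)$ and
$$I_{\lambda,i}:=\rho_0\omega_\lambda\,[2i-1,2i+1),\qquad i\in\mathbb Z.$$
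The small constant $\rho_0$ depends only on $\eta$, $\mu$ and $D$, and is fixed in Appendix A.5. Independently for each $\lambda$, choose an interval with probability proportional to the $\eta$-th power of its Gaussian mass. Then draw $\xi_\lambda$ from the Gaussian conditioned on that interval.

**Algorithm 1 (Localized POD).** *Input:* $r,m,\sigma,\eta$.

1. Draw $\theta_1,\dots,\theta_m$ independently from $\pi_\eta$ and compute $u(\theta_i)$.
2. On each patch, form $\widehat{\mathcal C}_Q=\frac1m\sum_iw(\theta_i)\,u(\theta_i)|_Q\otimes u(\theta_i)|_Q$.
3. Select the $r$ largest positive eigenvalues among all blocks, or all of them if there are fewer. Return the span $\widehat V_r$ of their eigenvectors.

### 3.2 Pooled multifidelity POD

**Algorithm 2 (Pooled multifidelity POD).** *Input:* $r,\sigma$, an integer $q$, a ratio $K\ge1$, and $M_1$.

1. Draw $m_0=d(d+1)/2$ independent inputs $\theta_i$ from $\mu$ and compute $u(\theta_i)$.
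2. Divide the patches into cubes of side $\ell=\langle Kh\rangle$. Let $W\subset\mathcal H$ be the piecewise polynomials of degree less than $q$ on these cubes. Set $y_i=(I-\Pi_W)u(\theta_i)$.
3. Group the patches into cubic *clusters* $B$ of side $\Delta=\langle h^{1/2}\rangle$ and center $x_B$. Call $B$ interior if the concentric cube $3B$ lies in $D$.
4. For interior $B$, identify its patches by translation. Let $S_{i,B}$ be the average of $y_i|_Q\otimes y_i|_Q$ over $Q\subset B$.
5. Put $g_i=u(\theta_i)(x_B)$. Choose weights $|\alpha_{i,B}|\le\log r$ minimizing the Frobenius norm of
$$\sum_i\alpha_{i,B}\,g_ig_i^\top-\frac1{|B|}\int_BM_1.$$
6. Set $\widehat{\mathcal C}_Q=\sum_i\alpha_{i,B}S_{i,B}$ on the patches of each interior cluster, and $\widehat{\mathcal C}_Q=0$ elsewhere. Select up to $r-\dim W$ eigenvectors as in Algorithm 1. Return the sum $V_r^{\rm mf}$ of their span and $W$.

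The same snapshots and the same $M_1$ serve every $r$.

### 3.3 Computational cost

If a snapshot is stored with $n_0$ degrees of freedom, Algorithm 1 needs $O(n_0m^2+Nm^3)$ operations beyond its $m$ solves. Algorithm 2 solves one patch-sized eigenvalue problem per cluster. Its low-fidelity cost is independent of $r$.

## 4 Analysis

We first determine the size of the optimal error. Except in Theorem 2, all constants depend on $A$ only through $\Lambda$. They may depend on $\mu$, $D$, $f$ and the exponents named in each statement.

**Proposition 1.** *For every $\varepsilon>0$ and all $r\ge1$,*
$$c\,r^{-2\nu/d}\le\tau_r\le C_\varepsilon r^{-2\nu/d+\varepsilon}.$$

Thus any space with $\mathcal J(V)\le C\tau_r$ has dimension at least $r^{1-o(1)}$. The spaces of POD, greedy methods and MFPOD lie in the span of their snapshots. If the low-fidelity states have $n_1$ degrees of freedom, these methods need at least $r^{1-o(1)}-n_1$ high-fidelity snapshots, however many low-fidelity snapshots they use.

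**Theorem 1 (Rough media).** *For every $\gamma\in(0,1]$ there are $\sigma,\eta,c,C>0$ with the following property. For all $r$ and all $m\ge r^\gamma$, Algorithm 1 returns a space of dimension at most $r$ such that*
$$\mathcal J(\widehat V_r)\le(1+Cr^{-c})\,\tau_r$$
*with probability at least $1-Cr^{-c}$. The parameters $\sigma,\eta$ depend only on $\gamma,\nu,d$.*

Theorem 1 requires no spectral gap, continuity of $A$, or scale separation. Spaces chosen without information on $A$ cannot even converge uniformly over this class, because gradients in finely layered media converge weakly but not strongly [21].

**Theorem 2 (Smooth media, $d(d+1)/2$ snapshots).** *Suppose that $\partial D$ is $C^\infty$ and that $A,f$ are $C^\infty$ on $\overline D$. There are $\sigma,q$, depending only on $\nu,d$, and constants $K_0,C$ with the following property. For every fixed $K\ge K_0$ and every fixed symmetric matrix field $M_1$ with $\|M_1-M\|_{L^1(D)}\le\delta$,*
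$$\limsup_{r\to\infty}\frac{\mathbb E\,\mathcal J(V_r^{\rm mf})}{\tau_r}\le1+C\big(K^{-d}+K^{2\nu}\delta\big).$$
*For $0<\delta\le1$, the choice $K=K_0\delta^{-1/(2\nu+d)}$ gives the bound $1+C\delta^{d/(2\nu+d)}$.*

The expectation is over the snapshots and the grid shift. The low-fidelity error enters as a relative loss, so a fixed low-fidelity model remains useful when the target error is far below its own. Without it, the same proof applies to $m$ snapshots with equal weights and $\delta$ replaced by $Cm^{-1/2}$. The low-fidelity model therefore removes the dependence of the snapshot count on the tolerance.

Both theorems rest on the fact that localization is asymptotically free. Locality of spectral asymptotics is classical for differential operators [7]. Here we need it for the second moment of a nonlinear solution map, on shrinking patches, and uniformly in $A$.

**Proposition 2 (Localization).** *Fix $\sigma\in(0,1/4]$.*

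*(a) Averaged over the grid shift, $\mathbb E\,\tau_r^{\rm loc}\le(1+Cr^{-c})\tau_r$.*

*(b) There is $k_0=k_0(\nu)$ such that, for $n=\lceil r^{k_0\sigma}\rceil$ and every shift,*
$$\sum_Q\tau_n(\mathcal C_Q)\le Cr^{-\nu\sigma/d}\tau_r.$$

Each patch thus needs few modes. In a rough medium, however, these modes must be learned far more accurately than the Monte Carlo rate would allow. The next result achieves this through the analytic dependence of $u$ on $\theta$.

**Proposition 3 (Sampling).** *Let $n\in\mathbb N$, $t>0$ and $\Gamma\ge1$, with $\kappa:=\Gamma n/\sqrt m\le1/2$. For each grid, with probability at least $1-C_\eta Nt^{-1}\Gamma^{-1/\eta}$,*
$$\mathcal J(\widehat V_r)\le(1+4\kappa)\tau_r^{\rm loc}+7\Gamma\Big(\sum_Q\tau_n(\mathcal C_Q)+Nnt\Big).$$

## 5 Conclusion

For the diffusion problems considered here, the cost of roughly one solve per mode comes from using snapshots whole. Cutting them lowers the count to an arbitrarily small power of $r$. For smooth data, pooling and low-fidelity weights lower it to $d(d+1)/2$.

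The results are asymptotic. The exponents in our proofs are small, and we do not claim that the snapshot counts are minimal. Discretization error, numerical performance at moderate $r$, and nonlinear models such as the glacier of [1] are not treated.

## Appendix A: Proofs

### A.1 Preliminaries

It suffices to consider large $r$. Constants $c,C>0$ may change from line to line. Put
$$\beta:=\tfrac12\min(\nu,1),\qquad \Xi:=1+\sup_\lambda|\xi_\lambda|/\omega_\lambda.$$
By a union bound, $\Xi$ has Gaussian tails under $\mu$. The letter $Z$ denotes any variable of the form $e^{C\Xi}$. All its moments are finite.

For a power of two $\rho\in[h,2h^{3/4}]$, split $\theta=\theta_<+\theta_>$, where $\theta_>$ collects the levels with $2^{-j}\le\rho$. The two parts are independent. On any fixed ball, (1) gives, for $\nu'<\nu$ and $k\in\mathbb N$,
$$\|\theta\|_{C^{\nu'}}+\|\theta_<\|_{C^{\nu'}}\le C\Xi,\qquad\|\theta_<\|_{C^k}\le C\Xi\rho^{-k},\qquad\|\theta_>\|_\infty\le C\Xi\rho^\nu\log r.\tag{2}$$

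Let $\vartheta,\psi\in L^\infty(D)$ be real with $\|\psi\|_\infty\le1$. For complex $|z|\le1$, we have $\operatorname{Re}e^{\vartheta+z\psi}\ge e^{-\|\vartheta\|_\infty-1}\cos1$. By the Lax–Milgram theorem, $u$ is holomorphic there and
$$\|u(\vartheta+z\psi)\|\le Ce^{\|\vartheta\|_\infty}.\tag{3}$$

Write $u_<=u(\theta_<)$, and let $T$ be the derivative of $u$ at $\theta_<$. Thus $T\psi=\nabla v$, where $v\in H_0^1(D)$ solves
$$\int_De^{\theta_<}A(\nabla v+\psi u_<)\cdot\nabla\varphi=0\qquad\text{for all }\varphi\in H_0^1(D).\tag{4}$$
Energy estimates, together with (2) and Cauchy's estimate applied to (3), give
$$\|u\|+\|u_<\|\le Z,\qquad\|T\psi\|\le Z\|\psi u_<\|,\qquad\|u-u_<-T\theta_>\|\le Z\|\theta_>\|_\infty^2\le Zh^{5\nu/4}.\tag{5}$$

Finally, monotonicity of the eigenvalues gives, for any positive trace-class operator,
$$\tau_{r-k}(\cdot)\le\tau_r(\cdot)+\frac{4k}r\,\tau_{\lfloor r/4\rfloor}(\cdot),\qquad k\le r/2.\tag{6}$$

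### A.2 Local dimension

**Lemma 1.** *Let $Q$ be a cube of side at most one, let $k,L\in\mathbb N$, and let $\mathcal P\subset L^\infty(3Q)$ have dimension $n\ge1$. There is a space $X$ of dimension at most $C_kL^{d+1}n^k$ with the following property. If $e^{\vartheta-t}=1+b+b'$ on $3Q\cap D$, with $t\in\mathbb R$ and $b\in\mathcal P$, then*
$$\operatorname{dist}(u(\vartheta)|_Q,X)\le C_k\big(\|b\|_\infty^k+\|b'\|_\infty+2^{-L}\big)U,\qquad U:=\|u(\vartheta)\|_{3Q}+e^{-t}\|f\|_{3Q}.$$

*Proof.* The distance is at most $U$, so we may assume $\|b\|_\infty,\|b'\|_\infty\le1$. Take equally spaced concentric cubes $3Q=Q_0\supset\dots\supset Q_k=Q$.

We first follow [4] to treat functions $y\in H_0^1(D)$ that are $A$-harmonic in $Q_i\cap D$. Insert $L$ equal layers between $Q_i$ and $Q_{i+1}$. Divide each resulting cube into $C_kL^d$ subcubes whose side is a small multiple of the layer width. If $y$ has mean zero on all these subcubes, the Caccioppoli and Poincaré inequalities halve the norm of $\nabla y$ across each layer. Hence restriction of gradients from $Q_i$ to $Q_{i+1}$ has norm at most $2^{-L}$ on a subspace of codimension at most $C_kL^{d+1}$. Take closures, and let $Y_i$ be the restriction of the orthogonal complement of that subspace. Then $\dim Y_i\le C_kL^{d+1}$, and every such harmonic $y$ satisfies
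$$\operatorname{dist}(\nabla y|_{Q_{i+1}},Y_i)\le2^{-L}\|\nabla y\|_{Q_i}.$$

Let $z_i\in H_0^1(Q_i\cap D)$ solve $-\nabla\cdot A\nabla z_i=f$. Define $R_iF=\nabla v$, where $v\in H_0^1(Q_i\cap D)$ solves $\nabla\cdot A(\nabla v+F)=0$. Then $\|R_i\|\le C$, and on $Q_i$,
$$u(\vartheta)=\nabla y+e^{-t}\nabla z_i+R_i\big((b+b')u(\vartheta)\big),$$
with $y$ harmonic as above and $\|\nabla y\|_{Q_i}\le CU$.

Set $X_0=\{0\}$. Let $X_{i+1}$ be spanned by $Y_i$ and the restrictions to $Q_{i+1}$ of $\nabla z_i$ and $R_i(\mathcal PX_i)$. The distances $e_i$ from $u(\vartheta)|_{Q_i}$ to $X_i$ satisfy $e_0\le U$ and
$$e_{i+1}\le C\big(2^{-L}+\|b'\|_\infty\big)U+C\|b\|_\infty e_i.$$
Also $\dim X_{i+1}\le C_kL^{d+1}+n\dim X_i$. Take $X=X_k$. ∎

From now on, we use Lemma 1 with $k=\lceil4\nu/\beta\rceil$ and with $t$ the value of $\vartheta$ at the center of the cube.

Consider any grid of small width $H'$, and let $H'^2\le\ell'\le H'$. Let $\mathcal P$ be the piecewise polynomials of degree at most $\nu$ on a mesh of width comparable to $\ell'$. For $\vartheta=\theta$ and $\beta\le\nu'<\nu$, (2) allows $\|b'\|_\infty\le Z\ell'^{\nu'}$ and $\|b\|_\infty\le ZH'^\beta$. Choose $L$ minimal with $2^{-L}\le\ell'^{\nu}$. Since the cubes $3Q$ have bounded overlap,
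$$\sum_Q\tau_n(\mathcal C_Q)\le C\ell'^{\,2\nu'}\qquad\text{whenever }n\ge C(H'/\ell')^{dk}\log^{d+1}(1/\ell').\tag{7}$$

### A.3 Proof of Proposition 1

For the upper bound, take $\ell'=H'$ in (7). This gives a space of dimension at most $CH'^{-d}\log^{d+1}(1/H')$ with error at most $CH'^{2\nu'}$, for any $\nu'<\nu$.

For the lower bound, split $\theta$ at $\rho=\langle h^{3/4}\rangle$ and let $\dim V\le r$. Since $\theta_>$ is centered and independent of $\theta_<$, (5) gives
$$\mathcal J(V)^{1/2}\ge\big(\mathbb E\operatorname{dist}(T\theta_>,V)^2\big)^{1/2}-Ch^{5\nu/4}.$$

By (2), piecewise polynomials of fixed high degree on a mesh of width $h^{7/8}$ approximate $\theta_<$ uniformly on $D$ to within $Zh^{2\nu}$. Their space $\mathcal P$ has dimension at most $r$. Put $V^+=V+T\mathcal P$, and add to $\theta_>$ an independent copy of $\theta_<$. This changes the root mean square distance from $T\theta_>$ to $V^+$ by $O(h^{2\nu})$. The resulting field has the covariance of $\theta$ and is independent of $T$.

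We have $\|\theta_<\|_\infty\le C$ with probability at least $1/2$. It therefore suffices to prove, on this event, that
$$\sum_\lambda\operatorname{dist}(T\psi_\lambda,V^+)^2\ge ch^{2\nu}\qquad\text{whenever }\dim V^+\le2r.\tag{8}$$

Put $a=e^{\theta_<}A$, and fix $\varphi\in C_c^\infty(D)$ with $\int f\varphi=1$. Summing over the cubes of a grid of small width $s$ that meet its support,
$$1=\int au_<\cdot\nabla\varphi\le C\sum_Qs^{d/2}\|u_<\|_Q.$$
As $\|u_<\|\le C$, the Cauchy–Schwarz inequality shows that at least $cs^{-d}$ cubes have $\|u_<\|_Q^2\ge cs^d$. By Markov's inequality and thinning, we retain $N_s\ge cs^{-d}$ of them such that the cubes $3Q\subset D$ are disjoint and
$$\|u_<\|_{3Q}^2+\|f\|_{3Q}^2\le Cs^d.$$

Let $\chi_Q$ be a rescaled smooth bump that equals one on $Q$ and is supported in $3Q$. Let $p_Q$ be $p(\theta_<)$ minus its mean on $3Q$. Put $y_Q=a\nabla(\chi_Qp_Q)$. These fields have disjoint supports, and $\|y_Q\|\le Cs^{d/2}$ by Poincaré's inequality.

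By (4), $(T\chi_{Q'},y_Q)=0$ for $Q'\ne Q$. For $Q'=Q$, we also test the equation for $p(\theta_<)$ with $\chi_Q^2p_Q$. Similar identities appear in coefficient identification [8]. We obtain, for small $s$,
$$-(T\chi_Q,y_Q)=\frac12\int\chi_Q^2\,au_<\cdot u_<+\frac12\int f\chi_Q^2p_Q\ge cs^d-Cs^{d+1}\ge cs^d.$$
The projections of the $T\chi_Q$ onto $\operatorname{span}\{y_Q\}$ are thus orthogonal, with squared norms at least $cs^d$. Take $s$ to be a small multiple of $h$, so that $N_s\ge4r$. Then
$$\sum_Q\operatorname{dist}(T\chi_Q,V^+)^2\ge cs^d(N_s-2r)\ge c.$$

The $\psi_\lambda$ are an orthonormal basis of $H^{\nu+d/2}(\mathbb R^d)$ for an equivalent norm. Hence the left side of (8) is the squared Hilbert–Schmidt norm of $(I-\Pi_{V^+})T$ on this space. Disjointness of supports and interpolation give
$$\Big\|\sum_Qt_Q\chi_Q\Big\|_{H^{\nu+d/2}}^2\le Cs^{-2\nu}\sum_Qt_Q^2.$$
The last two displays imply (8). ∎

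### A.4 Proof of Proposition 2

For (b), apply (7) with $H'=H$, $\ell'=h^{1+\sigma}$ and $2\nu'(1+\sigma)\ge2\nu+\nu\sigma$. For large $r$, the required $n$ is at most $r^{3k\sigma}$. Take $k_0=3k$ and use Proposition 1.

For (a), let $0<s<\sigma/2$ be small, and split $\theta$ at $\rho=\langle h^{1-2s}\rangle$.

*Coarse part.* Divide the patches into cubes of side $\langle h^{1-s}\rangle$. Apply Lemma 1 to $\theta_<$ on each, with $\mathcal P$ the polynomials of degree at most $\lceil2\nu/s\rceil$. By (2), we may take $\|b'\|_\infty\le Zh^{2\nu}$ and $\|b\|_\infty\le Zh^{\beta/2}$. This gives a localized space $X$ with
$$r_0:=\dim X\le Cr^{1-s}\log^{d+1}r,\qquad\operatorname{dist}(u_<,X)\le Zh^{2\nu}.\tag{9}$$

*Decay of the fine response.* Put $R=(H/\rho)^{1/3}$, and write $\mathbb B_t$ for the ball of radius $t$ about a given point. We claim that, if $\psi$ is supported in $\mathbb B_{R\rho}$, then
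$$\|T\psi\|^2_{D\setminus\mathbb B_{R^2\rho}}\le ZR^{-\epsilon_0}\|\psi u_<\|^2,\tag{10}$$
where $\epsilon_0\in(0,\beta]$ is independent of $s$.

We use hole filling [22]. Let $\nabla v=T\psi$ and $\Phi(t)=\int_{D\setminus\mathbb B_t}e^{\theta_<}A\nabla v\cdot\nabla v$. Suppose first that $\theta_<$ oscillates by at most one on $D\cap\mathbb B_{R^2\rho}$. For $R\rho\le t\le R^2\rho/6$, test (4) with $\zeta v+(1-\zeta)\bar v$. Here $\zeta$ is a cutoff that vanishes on $\mathbb B_t$ and equals one outside $\mathbb B_{2t}$. The constant $\bar v$ is chosen as follows.

- If $\mathbb B_{2t}\subset D$, it is the mean of $v$ on $\mathbb B_{6t}\setminus\mathbb B_t$.
- Otherwise it is zero. The exterior cone condition then makes $v$ vanish on a fixed fraction of this annulus.

In both cases, Poincaré's inequality on the annulus gives $\Phi(6t)\le C(\Phi(t)-\Phi(6t))$. Iteration yields (10). If the oscillation exceeds one, (2) gives $1\le C\Xi(R^2\rho)^\beta\le ZR^{-\beta}$, and (10) follows from (5).

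*Fine part.* Let $Q(\lambda)$ be the grid cube containing $x_\lambda$. With sums over the fine indices, define
$$z=\sum_\lambda\xi_\lambda1_{Q(\lambda)}T\psi_\lambda.$$
The fine coefficients are orthonormal and independent of $T$. Hence $\mathbb E_\mu[z\otimes z]$ is block diagonal, and
$$\mathbb E_\mu\|T\theta_>-z\|^2=\sum_\lambda\mathbb E_\mu\|T\psi_\lambda\|^2_{D\setminus Q(\lambda)}.$$

The random grid separates two points at distance at most $R^2\rho$ with probability at most $d/R$. For points farther from $x_\lambda$, split $\psi_\lambda$ at radius $R\rho$. Apply (10) to the inner part and (5) to the outer part. By (1),
$$\sum_\lambda\psi_\lambda(x)^2\le C\rho^{2\nu},\qquad\sum_{\lambda:\,|x-x_\lambda|\ge R\rho}\psi_\lambda(x)^2\le C\rho^{2\nu}/R.$$
Averaging also over the shift, we obtain
$$\mathbb E\|T\theta_>-z\|^2\le C\rho^{2\nu}R^{-\epsilon_0}\le Ch^{2\nu-4\nu s+\epsilon_0(\sigma-2s)/3}.$$
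Fix $s$ so small that the last exponent exceeds $2\nu$.

*Comparison.* By (5) and (9), $u=u_X+z+e$, where $u_X\in X$ and $\epsilon^2:=\mathbb E_\mu\|e\|^2$ has shift average at most $Ch^{2\nu+c}$. The optimal spaces for $z$ can be chosen localized. Using the decomposition in both directions gives
$$\sqrt{\tau_r^{\rm loc}}\le\sqrt{\tau_{r-r_0}(\mathbb E_\mu[z\otimes z])}+\epsilon\le\sqrt{\tau_{r-2r_0}}+2\epsilon.$$
By (6), (9) and Proposition 1, $\tau_{r-2r_0}\le(1+Cr^{-c})\tau_r$ and $\mathbb E\epsilon^2\le Cr^{-c}\tau_r$. Squaring and averaging proves (a). ∎

### A.5 Proofs of Proposition 3 and Theorem 1

We use the following consequence of [10, Theorem 7]. For each $s\ge2$ there is $K_s\ge2$ such that
$$\|P\|_{L^s}\le K_s^k\|P\|_{L^2}\tag{11}$$
for every Hilbert-valued polynomial $P$ of degree at most $k$ on $\mathbb R^n$ and every log-concave probability measure, independently of $n$. Polynomial inverse inequalities were applied to random training sets in [11].

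**Lemma 2.** *For a suitable $\rho_0$, every bounded operator $\mathcal L$ on $\mathcal H$ satisfies*
$$\mathbb E_{\pi_\eta}\big[(w\|\mathcal Lu\|^2)^{1/\eta}\big]\le C_\eta\|\mathcal L\|^2\big(\mathbb E_\mu\|\mathcal Lu\|^2\big)^{(1-\eta)/\eta}.$$

*Proof.* Put $s=2/\eta$ and $F=\mathcal Lu$. Consider the cells $S=\prod_\lambda I_{\lambda,i_\lambda}$ of positive measure, with finitely many nonzero $i_\lambda$. By the Borel–Cantelli lemma, they partition the coefficient space up to a null set.

Let $\theta_S$ be the field at the center of $S$. By (1), $\|\theta-\theta_S\|_{L^\infty(D)}\le C_0\rho_0$ on $S$. Choose $\rho_0$ so that $C_0\rho_0=K_s^{-1/\eta}\le1/2$. Then $\|\theta_S\|_{L^\infty(D)}\le\sum_\lambda|i_\lambda|$. In the Gaussian case,
$$\sum_S\mu(S)^\eta e^{2\|\theta_S\|_\infty}\le\prod_\lambda\Big(1+\sum_{i\ne0}e^{2|i|-\eta i^2\rho_0^2\omega_\lambda^2/2}\Big)<\infty.\tag{12}$$
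Thus $\pi_\eta(S)$ is proportional to $\mu(S)^\eta$, and $w\le C\mu(S)^{1-\eta}$ on $S$. In the uniform case there are finitely many cells, so this bound on $w$ and the finiteness in (12) also hold.

Let $\|\cdot\|_{s,S}$ be the $L^s$ norm under $\mu(\cdot\,|S)$. This measure is a product of log-concave laws. The series for $\theta$ converges uniformly on $S$, so (11) extends by truncation to continuous polynomials of $\theta$.

Put $b_S=C\|\mathcal L\|e^{\|\theta_S\|_\infty}$. By (3), $\|F\|\le b_S$ on $S$, and its Taylor polynomial of degree $k$ at $\theta_S$ has error at most $b_SK_s^{-k/\eta}$. Hence
$$\|F\|_{s,S}\le K_s^k\big(\|F\|_{2,S}+2b_SK_s^{-k/\eta}\big).$$
Unless $F$ vanishes almost everywhere on $S$, take the least $k\ge0$ with $b_SK_s^{-k/\eta}\le\|F\|_{2,S}$. In either case,
$$\|F\|_{s,S}\le3K_s\,b_S^\eta\,\|F\|_{2,S}^{1-\eta}.$$

The expectation in the lemma equals $\sum_S\mu(S)\,(w|_S)^{1/\eta-1}\|F\|_{s,S}^s$. Insert the bound on $w$ and $\|F\|_{2,S}^2\le\mathbb E_\mu\|F\|^2/\mu(S)$. The sum is at most
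$$C\big(\mathbb E_\mu\|F\|^2\big)^{(1-\eta)/\eta}\sum_S\mu(S)^\eta b_S^2,$$
and (12) completes the proof. ∎

*Proof of Proposition 3.* Put $t_Q=\tau_n(\mathcal C_Q)/n+t$ and $\mathcal L_Q=(\mathcal C_Q+t_Q)^{-1/2}1_Q$. Then $\|\mathcal L_Q\|^2\le1/t$ and $\mathbb E_\mu\|\mathcal L_Qu\|^2\le2n$. Lemma 2 and the Marcinkiewicz–Zygmund inequality in Hilbert space give
$$\mathbb E\,\|\mathcal L_Q(\widehat{\mathcal C}_Q-\mathcal C_Q)\mathcal L_Q\|_{\rm HS}^{1/\eta}\le Ct^{-1}(n/\sqrt m)^{1/\eta}.$$
By Markov's inequality and a union bound, all these norms are at most $\kappa$ with the stated probability. Every orthogonal projection $P$ of rank at most $m$ on the patch $Q$ then satisfies
$$|\operatorname{tr}P(\widehat{\mathcal C}_Q-\mathcal C_Q)|\le\kappa\|P(\mathcal C_Q+t_Q)P\|_{\rm HS}\le\kappa\operatorname{tr}(P\mathcal C_Q)+\Gamma nt_Q.\tag{13}$$

Let $V'$ be the best localized space, truncated to its leading $n$ modes on each patch. Then $\mathcal J(V')\le\tau_r^{\rm loc}+\sum_Q\tau_n(\mathcal C_Q)$. Empirical optimality of $\widehat V=\widehat V_r$ gives
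$$\mathcal J(\widehat V)-\mathcal J(V')\le\sum_Q\operatorname{tr}\big[(\widehat{\mathcal C}_Q-\mathcal C_Q)(\Pi_{\widehat V_Q}-\Pi_{V'_Q})\big].$$
Rewrite each difference using the projections onto the orthogonal complements of $V'_Q$ and $\widehat V_Q$ within $\widehat V_Q+V'_Q$. Both have rank at most $m$. By (13),
$$\mathcal J(\widehat V)-\mathcal J(V')\le\kappa\big(\mathcal J(\widehat V)+\mathcal J(V')\big)+2\Gamma n\sum_Qt_Q.$$
Rearranging proves the claim. ∎

*Proof of Theorem 1.* Choose
$$\sigma=\min\Big(\frac14,\frac\gamma{4k_0}\Big),\qquad c_1=\min\Big(\frac\gamma8,\frac{\nu\sigma}{2d}\Big),\qquad\eta=\frac{c_1}{4+3\nu/d}.$$
Apply Proposition 3 with $n=\lceil r^{k_0\sigma}\rceil$, $\Gamma=r^{c_1}$ and $t=r^{-\nu\sigma/d}\tau_r/(Nn)$. Then $\kappa\le2r^{-\gamma/8}$. Proposition 1 gives $N/t\le Cr^{3+3\nu/d}$, so the failure probability is at most $C/r$. Outside this event, Proposition 2(b) yields
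$$\mathcal J(\widehat V_r)\le(1+8r^{-\gamma/8})\tau_r^{\rm loc}+Cr^{-\nu\sigma/(2d)}\tau_r.$$
Finally, apply Proposition 2(a) and Markov's inequality to $\tau_r^{\rm loc}-\tau_r\ge0$. ∎

### A.6 Proof of Theorem 2

Split $\theta$ at $\rho=H$. We take $\sigma$ small in terms of $\nu,d$, and then $q\ge(2\nu+d)/\sigma$. Since $\dim W\le CK^{-d}r$, we can fix $K_0$ so that $\dim W\le r/4$ for $K\ge K_0$. Constants in terms of order $o(h^{2\nu})$ may depend on $K$, and the others do not. Sums over $B$ run over interior clusters. Put $y=(I-\Pi_W)u$.

The interior and boundary Schauder estimates [14, Chapters 6 and 8] give, for noninteger $\nu'\in(0,\nu)$,
$$\|u\|_{C^{\nu'}(\overline D)}+\|u_<\|_{C^{\nu'}(\overline D)}\le Z,\qquad\|u_<\|_{C^q(\overline D)}\le ZH^{-q-d/2}.\tag{14}$$
To obtain this dependence on $\Xi$, apply them on balls of radius $c\,\Xi^{-C}$ and $cH\Xi^{-C}$, respectively. After rescaling and division by a constant, the coefficients have uniformly bounded norms and ellipticity by (2).

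In particular, $\operatorname{dist}(u_<,W)\le Zh^{2\nu}$. The noninterior clusters cover a volume of at most $C\Delta$. They contribute at most $Z\Delta\ell^{2\nu'}\le Zh^{2\nu+c}$ to $\|y\|^2$, for $\nu'$ close to $\nu$.

**Step 1: Freezing the coefficient.** Let $A_B=A(x_B)$, and let $\mathcal G_B$ be the matrix Fourier multiplier with symbol $-\zeta\zeta^\top A_B/(\zeta^\top A_B\zeta)$. For fine indices, $\mathcal G_B\psi_\lambda$ also satisfies (1), because its Fourier support is an annulus. Put $G_B=\mathcal G_B\theta_>$. Then $|G_B|\le ZH^\nu\log r$ on $D$. For every $g\in\mathbb R^d$, the field $G_Bg$ is a gradient and
$$\nabla\cdot A_B(G_Bg+\theta_>g)=0.$$

Take $g=u_<(x_B)$ and $a=e^{\theta_<-\theta_<(x_B)}A$. By (4), on $3B$,
$$\nabla\cdot A_B(T\theta_>-G_Bg)=\nabla\cdot F,\qquad F=(A_B-a)T\theta_>+\theta_>(A_Bg-au_<).$$
By (2) and (14),
$$\|F\|_{3B}\le Z\Delta^\beta\big(\|T\theta_>\|_{3B}+\|\theta_>\|_{3B}\big).$$
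Thus $T\theta_>-G_Bg$ is the sum of a field of norm at most $C\|F\|_{3B}$ and an $A_B$-harmonic gradient. By interior estimates, the distance of the latter from $W$ on $B$ is at most $C\ell/\Delta$ times its norm on $3B$. Summed over $B$, the squares of both errors are at most $Zh^\beta H^{2\nu}\log^2r$.

Moreover, $\|u-u_<\|\le Zh^{\nu/2}$. Interpolation with the $C^\beta$ bound in (14) gives
$$\|u-u_<\|_\infty\le Zh^{c_0},\qquad c_0=c_0(\nu,d)>0.\tag{15}$$
Define $Y_B=(I-\Pi_W)G_B$ columnwise. For small $\sigma$, these estimates and (5) yield
$$\sum_B\|y-Y_Bg_B\|_B^2\le Zh^{2\nu+c},\tag{16}$$
both for $g_B=u_<(x_B)$ and for $g_B=u(x_B)$.

**Step 2: The exact blocks.** For $Q\subset B$, regard $Y_B|_Q$ as a map $Y_Q$ from $\mathbb R^d$ to fields on a reference patch. The law of $\theta_>$ is invariant under translations in $H\mathbb Z^d$. Therefore
$$\Sigma_B(S):=\mathbb E_\mu[Y_QSY_Q^*],\qquad S\in\mathbb R^{d\times d},$$
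does not depend on $Q\subset B$. Polynomial approximation and (1) give
$$\mathbb E_\mu\|Y_B\|_Q^2\le CH^d\sum_j2^{-2j\nu}\min\{1,(2^j\ell)^{2q}\}\le CH^d\ell^{2\nu}.$$
In the trace norm, this implies
$$\|\Sigma_B(S)\|_1\le C|S|H^d\ell^{2\nu}.\tag{17}$$

Let $\mathcal C^y=\bigoplus_Q\mathbb E_\mu[y|_Q\otimes y|_Q]$. Let $\mathcal D$ have the blocks $\Sigma_B(M(x_B))$ on interior clusters and zero elsewhere. The vector $u_<(x_B)$ is independent of $Y_B$. Combine this with (15)–(17) and the inequality
$$\|v\otimes v-v'\otimes v'\|_1\le\|v-v'\|(\|v\|+\|v'\|).$$
We obtain
$$\mathbb E_\mu\|y\|^2\le C\ell^{2\nu}+o(h^{2\nu}),\qquad\|\mathcal C^y-\mathcal D\|_1=o(h^{2\nu}).\tag{18}$$
Taking $K=K_0$ also shows that $\tau^{\rm loc}_{\lfloor r/4\rfloor}\le Ch^{2\nu}$ for the present patches.

**Step 3: Pooling.** Write $Y_Q=\sum_\lambda\xi_\lambda Y_{Q,\lambda}$. Since $2^jH\ge1$ for fine indices, (1) gives
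$$\|Y_{Q,\lambda}\|\le C2^{-j(\nu+d/2)}\big(1+\operatorname{dist}(x_\lambda,Q)/H\big)^{-d-2}.$$
Consequently,
$$b_{QQ'}:=\sum_\lambda\|Y_{Q,\lambda}\|\,\|Y_{Q',\lambda}\|\le CH^{d+2\nu}\big(1+\operatorname{dist}(Q,Q')/H\big)^{-d-2}.$$

Each cluster has $n_B=(\Delta/H)^d$ patches. The variables $\xi_\lambda\xi_{\lambda'}-\delta_{\lambda\lambda'}$ have bounded variances and are orthogonal for distinct unordered pairs. For deterministic $S$, it follows that
$$\mathbb E_\mu\Big\|\frac1{n_B}\sum_{Q\subset B}Y_QSY_Q^*-\Sigma_B(S)\Big\|_{\rm HS}^2\le\frac{C|S|^2}{n_B^2}\sum_{Q,Q'\subset B}b_{QQ'}^2\le\frac{C|S|^2H^{2d+4\nu}}{n_B}.\tag{19}$$

Put $\widetilde M_B=\sum_i\alpha_{i,B}g_ig_i^\top$. Define $\widetilde{\mathcal D}$ like $\mathcal D$, with $\widetilde M_B$ in place of $M(x_B)$. Apply (16) to each snapshot with $g_B=g_i$. Then expand $g_ig_i^\top$ in matrix units and apply (19) to these units. Since $|g_i|\le Z$ and $|\alpha_{i,B}|\le\log r$, the Cauchy–Schwarz inequality handles their dependence on the snapshots. We find
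$$\bigoplus_Q\widehat{\mathcal C}_Q-\widetilde{\mathcal D}=\mathcal E_1+\mathcal E_2,$$
where
$$\mathbb E\|\mathcal E_1\|_1\le Ch^{2\nu+c}\log r,\qquad\sqrt r\,\mathbb E\|\mathcal E_2\|_{\rm HS}\le C\Big(\frac{rH^{d+4\nu}}{n_B}\Big)^{1/2}\log r.\tag{20}$$
The last expression is at most $Ch^{2\nu+d/4-\sigma(d+2\nu)}\log r$. Both bounds are therefore $o(h^{2\nu})$ for small $\sigma$.

**Step 4: The weights.** We first show that a real analytic function $F$ on $C^\beta(\overline D)$ vanishes with $\mu$-probability zero or one. Suppose $F$ is not almost surely zero. Then $F(\theta^*)\ne0$ for some finite expansion $\theta^*$. Enumerate the coefficients, and let $\theta^{(n)}$ be the expansion beyond the first $n$. It tends to zero in $C^\beta$ almost surely, so $F(\theta^*+\theta^{(n)})\ne0$ with probability tending to one. On this event, for large $n$, $F$ is a nonzero analytic function of the first $n$ coefficients. Its zero set has Lebesgue measure zero. Hence $\mu(F=0)=0$.

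Fix $x\in\overline D$. By Schauder theory and a Neumann series, $u(\theta)(x)$ is analytic on $C^\beta(\overline D)$. Let $\mathcal S$ be the smallest linear space that contains $u(x)u(x)^\top$ almost surely. Then $M(x)\in\mathcal S$ and $\dim\mathcal S\le m_0$. By the preceding paragraph, each proper subspace of $\mathcal S$ has probability zero. Thus $m_0$ independent samples span $\mathcal S$ almost surely, and
$$e_r(x):=\mathbb E\min_{|\alpha_i|\le\log r}\Big|\sum_i\alpha_i\,u(\theta_i)(x)u(\theta_i)(x)^\top-M(x)\Big|$$
decreases to zero by dominated convergence. By (14), $e_r$ and $M$ are continuous. Dini's theorem makes the convergence uniform on $\overline D$.

The choice of weights in Algorithm 2 and the triangle inequality now give
$$\mathbb E\sum_B|B|\,|\widetilde M_B-M(x_B)|\le2\delta+o(1).$$
By (17),
$$\mathbb E\|\widetilde{\mathcal D}-\mathcal D\|_1\le C\ell^{2\nu}\delta+o(h^{2\nu}).\tag{21}$$

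**Step 5: The reduced space.** Let $\widehat{\mathcal C}=\bigoplus_Q\widehat{\mathcal C}_Q$ and
$$\epsilon=\sup_{\dim V\le r}|\operatorname{tr}\Pi_V(\widehat{\mathcal C}-\mathcal C^y)|.$$
By (18), (20) and (21), $\mathbb E\epsilon\le CK^{2\nu}\delta h^{2\nu}+o(h^{2\nu})$.

The selected eigenvectors are localized and orthogonal to $W$. Their span maximizes $\operatorname{tr}\Pi_V\widehat{\mathcal C}$ among spaces of dimension at most $r-\dim W$. Also, $\mathcal C^y$ is a compression of $\bigoplus_Q\mathcal C_Q$. Using (6) and Step 2,
$$\mathcal J(V_r^{\rm mf})\le\tau_{r-\dim W}(\mathcal C^y)+2\epsilon\le\tau^{\rm loc}_{r-\dim W}+2\epsilon\le\tau_r^{\rm loc}+CK^{-d}h^{2\nu}+2\epsilon.$$
Take expectations, apply Proposition 2(a), and divide by $\tau_r\ge ch^{2\nu}$. ∎
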